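# Robust Human-AI Complementarity under Arbitrary Error Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who consults an AI can usually compare its predictions with their own, but rarely with the truth. Byun and Wilder (2026) showed that an improvement can still be guaranteed when human and AI errors are negatively dependent, and found that language models typically violate this condition. We show that in their general signal model, no condition on error dependence is needed when the state is bounded. If the human's error is Gaussian, or satisfies a much weaker condition that does not involve the AI, then unlabeled predictions determine the entire joint law of the truth and the two signals. A robust decision maker therefore does as well as one who knows the AI's quality, under every loss. We characterize which AIs are useful and give a label-free procedure that, with high probability, never does harm and converges to the optimal loss. Under squared error, the best linear correction can be learned from $n$ unlabeled pairs with regret $O(1/n)$ for finitely many states. For regular continuous states the regret is $O(1/\log n)$, and we prove a matching lower bound.

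## 1 Introduction

People are increasingly asked to act on AI predictions whose quality they cannot measure. A forecaster can query a language model about thousands of open questions, but may wait years to learn the answers. The forecaster sees how often the model agrees with them. They do not see whether it agrees because both are right or because both make the same mistake.

Byun and Wilder (2026) formalized this difficulty. Their decision maker knows how their own signal relates to the truth and how it relates to the AI's signal, and wants a rule that improves on unaided judgment under every model in an uncertainty set. Negative dependence between the errors, together with a lower bound on the AI's sensitivity to the truth, makes this possible. In their Gaussian model, positive correlation quickly removes the guarantee. Since the correlations they measured are positive, and reach 0.96 on one benchmark, they suggest that models may have to be trained differently.

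We return to their central question of what a decision maker must believe about an AI in order to benefit from it. For a bounded state, such as a binary outcome, a probability or an effect on a fixed scale, the additive signal model is itself enough. The AI's response to the truth may be any bounded function, and its error may depend on the human's error in any way. Even so, the largest possible uncertainty set contains a single distribution.

The reason is that the human can serve as their own instrument. Suitable oscillating functions of the human's signal track the truth, yet are uncorrelated with every function of the human's error. Correlating them with the AI's output separates shared knowledge from shared mistakes. These functions come from the complex zeros of the state's moment generating function. A Gaussian state has no such zeros, whereas we prove that a bounded state always has enough of them. We then use this construction to obtain decision rules and finite-sample guarantees.

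## 2 Related Work

**Human-AI Decision Making.** The closest work is Byun and Wilder (2026), whose model, decision problems and residual correction we use. For bounded states and the human errors described below, we remove both hypotheses of their non-Gaussian result. We also strengthen its conclusion from some improvement in squared error to the optimal loss in every decision problem.

Peng et al. (2025) show that calibration alone cannot guarantee complementarity. Alonso et al. (2026) study an AI with a certified payoff and show that complementarity disappears under arbitrary correlation with the human. Our result is compatible with theirs. We allow any dependence between the errors, but require it to be the same across states, and we use the observed joint law of the signals.

**Evaluation without Labels.** Classical methods recover accuracies from conditional independence (Dawid and Skene, 1979; Steinhardt and Liang, 2016). Chen et al. (2026) drop that assumption for panels of language models and obtain partial identification. We obtain point identification from two dependent signals, one of known quality.

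**Errors in Variables.** Statistically, the model is a regression with a mismeasured covariate. Reiersøl (1950) discovered that Gaussianity is the obstruction to identifying a linear relation. His analysis and that of Ben-Moshe (2021) take the errors to be independent or jointly Gaussian. The nonparametric results of Fan and Truong (1993), Schennach and Hu (2013) and Gassiat et al. (2022) require the measurement error to be independent of the response error. The last two do not need its law to be known, whereas we do.

Several ingredients have precedents. Lewbel (1997) builds instruments from higher moments of the data. A condition of no common zeros is standard in blind channel identification (Xu et al., 1995), and Xiao et al. (2026) use zeros of a characteristic function to estimate a mixing direction. Bordes et al. (2006) invert a translation mixture by a series like the one in Appendix A.6. Our main analytic tool is a classical theorem of Krein.

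## 3 Model for Label-Free Complementarity

We use the general model of Byun and Wilder (2026, Section 3.2). A real state $\theta$, centered so that $\mathbb E\theta=0$, generates the signals

$$\phi_H=f(\theta)+\varepsilon_H,\qquad \phi_{AI}=g(\theta)+\varepsilon_{AI},\qquad (\varepsilon_H,\varepsilon_{AI})\perp\theta. \tag{1}$$

The errors have mean zero and finite variance, and $f$ is continuous and strictly increasing. We do not require $g$ to be monotone or continuous. We identify a model $\xi$ with the joint law of $(\theta,\phi_H,\phi_{AI})$. A rule $d$ has expected loss $L_\xi(d)=\mathbb E_\xi\,\ell(d(\phi_H,\phi_{AI}),\theta)$, and $d_H$ denotes an optimal rule based on $\phi_H$ alone.

The decision maker knows $P(\theta,\phi_H)$, and hence $f(\theta)=\mathbb E[\phi_H\mid\theta]$ and the law of $\varepsilon_H$. They also know $P(\phi_H,\phi_{AI})$, which Section 3.2 replaces by a sample. We consider two uncertainty sets.

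- $\mathcal U$ contains **all** models of the form (1) that have bounded $g$ and the two known marginals. We assume it contains the true model.
- $\mathcal U^+\supseteq\mathcal U$ contains all laws with those marginals for which

$$\mathbb E[\phi_{AI}\mid\theta,\varepsilon_H]=g(\theta)+m(\varepsilon_H) \tag{2}$$

for some bounded $g$ and some $m$ with $\mathbb E\,m(\varepsilon_H)=0$.

In $\mathcal U^+$, the variance and shape of the AI's noise may vary freely with the state. Our two assumptions concern only the state and the human.

**Assumption 3.1.** The state $\theta$ is bounded and not constant.

Every continuous $g$ is then bounded on the support of $\theta$, so $\mathcal U$ contains every uncertainty set that Byun and Wilder allow for these marginals. Define the entire function $M(z)=\mathbb E\,e^{zf(\theta)}$.

**Assumption 3.2.** If $z\in\mathbb C$ is a zero of $M$ of multiplicity $j$, then $(1+|\varepsilon_H|)^{j-1}e^{z\varepsilon_H}$ is square-integrable and $\mathbb E\,e^{z\varepsilon_H}\ne0$.

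This condition holds in each of the following cases.

- The human's error is Gaussian, and the bounded state has any law.
- The human's error has all exponential moments, and its scale lies outside a countable set. This is because both functions have countably many zeros.
- $f(\theta)$ is uniform on an interval or on two points, and the error has a nonvanishing characteristic function. Here the zeros of $M$ are simple and imaginary, so Laplace, logistic and finite-variance Student errors are covered.

Our main result is that the uncertainty about the AI disappears.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2:*

*(a) All laws in $\mathcal U^+$ have the same $g$ and $m$, up to null sets.*

*(b) The set $\mathcal U$ contains only the true model $\xi^\star$. Hence, for every loss,*

$$\inf_d\ \sup_{\xi\in\mathcal U}L_\xi(d)=\inf_d L_{\xi^\star}(d).$$

Part (a) already gives a guarantee for squared error. Let $\tilde r=\phi_{AI}-\mathbb E[\phi_{AI}\mid\phi_H]$, and set $0/0=0$.

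**Corollary 3.4.** *Under the same assumptions, the rule*

$$d_J=\mathbb E[\theta\mid\phi_H]+\frac{\operatorname{Cov}(\theta,\phi_{AI}\mid\phi_H)}{\operatorname{Var}(\phi_{AI}\mid\phi_H)}\,\tilde r$$

*is determined by the two known marginals. Under every law in $\mathcal U^+$, it lowers the mean squared error of $d_H$ by exactly*

$$\mathbb E\left[\frac{\operatorname{Cov}(\theta,\phi_{AI}\mid\phi_H)^2}{\operatorname{Var}(\phi_{AI}\mid\phi_H)}\right].$$

*This is at least the gain of every rule $d_H+b\tilde r$ with constant $b$.*

To see why the theorem holds, take a zero $z$ of $M$. By independence,

$$\mathbb E[e^{z\phi_H}\mid\varepsilon_H]=M(z)e^{z\varepsilon_H}=0,\qquad \mathbb E[e^{z\phi_H}\mid\theta]=e^{zf(\theta)}\,\mathbb E\,e^{z\varepsilon_H}.$$

The observable moment $\mathbb E[\phi_{AI}e^{z\phi_H}]$ therefore receives no contribution from the shared error $m(\varepsilon_H)$, and it reveals one linear functional of $g$. The main step is to show that these functionals are complete.

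**Proposition 3.5 (The human as their own instrument).** *Under Assumptions 3.1 and 3.2, let $\psi(\theta)$ be real and integrable with mean zero, and let $\eta>0$. There is a real exponential polynomial $k$, depending only on $\psi$, $\eta$ and $P(\theta,\phi_H)$, such that $k(\phi_H)\in L^2$,*

$$\mathbb E[k(\phi_H)\mid\varepsilon_H]=0,\qquad\text{and}\qquad \mathbb E\,\big|\mathbb E[k(\phi_H)\mid\theta]-\psi(\theta)\big|\le\eta.$$

*If $\theta$ takes finitely many values, one can take $\eta=0$.*

Under (2), it follows that

$$\big|\mathbb E[k(\phi_H)\phi_{AI}]-\mathbb E[\psi(\theta)\phi_{AI}]\big|\le\eta\|g\|_\infty. \tag{3}$$

Thus $k(\phi_H)$ can stand in for the missing label.

For regular distributions, Assumption 3.2 is also necessary for part (a), apart from a boundary case.

**Proposition 3.6.** *Suppose $f(\theta)$ is supported on a bounded interval, with a density bounded away from zero there, and $\varepsilon_H$ has a log-concave density. Suppose Assumption 3.2 fails at a zero $z$ for which $2\operatorname{Re}z$ is not an endpoint of $\{x\in\mathbb R:\mathbb E\,e^{x\varepsilon_H}<\infty\}$.*

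*Then there is an AI signal of the form (1), with bounded $g$, that is informative about $\theta$ given $\phi_H$, but whose set $\mathcal U^+$ also contains a law with a different $g$ and with $\phi_{AI}\perp\theta\mid\phi_H$. For this AI, no rule guarantees a strict gain over $\mathcal U^+$ under any loss.*

### 3.1 Binary Decisions

In the investment problem of Byun and Wilder, an action $d\in\{0,1\}$ has utility $d\,(1\{\theta\ge\tau\}-c)$, with $c\in(0,1)$. They analyze it in the Gaussian model. Theorem 3.3 allows an exact characterization in the general model.

Call the AI a *noisy copy* if $\phi_{AI}-\lambda\phi_H$ is independent of $\phi_H$ for some $\lambda\in\mathbb R$. This is a property of the unlabeled predictions.

**Proposition 3.7.** *Suppose Assumptions 3.1 and 3.2 hold, $\theta$ has infinite support, and $\varepsilon_H$ has a continuous positive density on $\mathbb R$. The following are equivalent.*

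1. *For some $(\tau,c)$, a joint rule has strictly higher expected utility than $d_H$ throughout $\mathcal U$.*
2. *The AI is not a noisy copy.*

So an AI can be robustly useful even when its error correlation with the human is arbitrarily close to one.

### 3.2 Learning from Unlabeled Predictions

Now suppose the decision maker knows $P(\theta,\phi_H)$ and observes $n$ independent pairs $(\phi_H,\phi_{AI})$, with no outcomes. Fix $K\ge2$. Let $\Xi_K$ be the class of models (1) with this $P(\theta,\phi_H)$ in which $|g|\le K$, the total variation of $g$ is at most $K$, and $\mathbb E\phi_{AI}^4\le K^4$. Define the larger class $\Xi_K^+$ in the same way from (2).

**Theorem 3.8.** *Suppose Assumptions 3.1 and 3.2 hold. Let the action space be a separable metric space, and let the loss be bounded, measurable and continuous in the action. For every $\alpha\in(0,1)$, there is a procedure that outputs randomized rules $\hat d_n$ such that, under every $\xi\in\Xi_K$, with probability at least $1-\alpha$,*

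$$L_\xi(\hat d_n)\le L_\xi(d_H)\ \text{ for all }n,\qquad\text{and}\qquad L_\xi(\hat d_n)\to\inf_dL_\xi(d).$$

To obtain rates, consider squared error and the corrections $d_b=d_H+br$. Here $r=\phi_{AI}-a(\phi_H)$ for a fixed centering function $a$, with $0<v=\mathbb E r^2<\infty$. Taking $r=\tilde r$ gives the rules of Byun and Wilder. Expanding the square gives

$$L_\xi(d_H)-L_\xi(d_b)=\frac{\kappa^2-(\kappa-bv)^2}{v},\qquad \kappa=\mathbb E\big[(\theta-d_H(\phi_H))\,\phi_{AI}\big]. \tag{4}$$

The moment $v$ is observable, so the problem is to estimate $\kappa$. Given an estimate with $|\hat\kappa-\kappa|\le\Delta$, choose

$$\hat b=\operatorname{sign}(\hat\kappa)\,(|\hat\kappa|-\Delta)_+/v.$$

Then $\hat bv$ lies between $0$ and $\kappa$ and within $2\Delta$ of $\kappa$. By (4), the rule does no harm, and its regret against the best $d_b$ is at most $4\Delta^2/v$. Replacing $v$ by an upper confidence bound $\bar v$ preserves safety and replaces $2\Delta$ by $2\Delta+|\kappa|(1-v/\bar v)$.

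**Theorem 3.9.** *Suppose Assumption 3.1 holds and $\varepsilon_H\sim N(0,\sigma^2)$ with $\sigma>0$. The following hold for all large $n$, with positive constants depending only on $P(\theta,\phi_H)$ and $K$.*

*(a) If $\theta$ takes finitely many values, some estimator satisfies $\mathbb E(\hat\kappa-\kappa)^2\le C/n$ on $\Xi_K^+$. Moreover, let $\Psi(\theta,\phi_H,\phi_{AI})$ be measurable, bounded by 1 and 1-Lipschitz in its last argument. Then $\mathbb E\Psi$ can be estimated with mean absolute error at most $C/\sqrt n$ on $\Xi_K$.*

*(b) Suppose $f(\theta)=\theta$ and $\theta$ has an absolutely continuous density on an interval $[t_-,t_+]$, positive at both endpoints. Then some estimator satisfies $\mathbb E(\hat\kappa-\kappa)^2\le C/\log n$ on $\Xi_K^+$.*

*(c) Suppose $f(\theta)=\theta$, $\theta$ is uniform on $[-\frac12,\frac12]$, and $r$ is $\phi_{AI}$ or $\tilde r$. For every procedure that outputs a rule $\hat d_n$ of any form, some $\xi\in\Xi_K^+$ has*

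$$\mathbb E\,L_\xi(\hat d_n)\ge\min_bL_\xi(d_b)+\frac{c}{\log n}.$$

By Chebyshev's inequality, parts (a) and (b) give rules that, with probability $1-\alpha$, do no harm and have regret $O(1/(\alpha vn))$ and $O(1/(\alpha v\log n))$, respectively. With finitely many outcomes, unlabeled pairs thus achieve the same rate as sample averages of labeled data. With a continuous state, part (c) shows that the logarithmic rate cannot be improved in general.

### 3.3 Beyond Bounded States

For unbounded states, the answer depends on the form of the AI's response.

**Proposition 3.10.** *Let $f(\theta)=\theta$, let $\theta$ have finite positive variance, and let $\varepsilon_H\sim N(0,1)$.*

*(a) If $\theta$ is not Gaussian, at most one model (1) with linear $g$ has the two given marginals.*

*(b) If $\theta$ has density $e^{-|t|}/2$, there are two models (1) with the same two marginals and different smooth, strictly increasing functions $g$.*

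Part (a) allows any joint law of the errors with the given Gaussian marginal. Among these linear models, the Gaussian state studied by Byun and Wilder is therefore the only one for which the AI's quality can be ambiguous. Part (b) shows that boundedness cannot simply be dropped when the AI is nonlinear.

## 4 A Synthetic Example

Let $\theta=\pm1$ with equal probability, and let $\phi_H=\theta+\varepsilon_H$ with $\varepsilon_H\sim N(0,\sigma^2)$. Then $M(z)=\cosh z$ vanishes at $i\pi/2$, which gives the instrument

$$k(\phi_H)=e^{\pi^2\sigma^2/8}\sin(\pi\phi_H/2)=\theta\,e^{\pi^2\sigma^2/8}\cos(\pi\varepsilon_H/2).$$

Its conditional mean is $0$ given $\varepsilon_H$ and $\theta$ given $\theta$. Every AI satisfying (2) therefore obeys

$$\operatorname{Cov}(\theta,\phi_{AI})=e^{\pi^2\sigma^2/8}\,\mathbb E\big[\phi_{AI}\sin(\pi\phi_H/2)\big]. \tag{5}$$

**Two AIs with the same second moments.** Take $\sigma=1$ and an independent standard normal $W$, and define

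$$\phi_{AI}^{\pm}=1.1\,\phi_H\pm0.14\,(\theta-\varepsilon_H)+0.28\,W.$$

Their error correlations with the human are $0.96$ and about $0.98$, and the two pairs $(\phi_H,\phi_{AI}^\pm)$ have the same covariance matrix. Each AI supplies a second independent observation of the state, since

$$\phi_{AI}^+-0.96\,\phi_H=0.28(\theta+W),\qquad \phi_{AI}^--1.24\,\phi_H=-0.28(\theta-W).$$

Used correctly, either one lowers the classification error from $\Phi(-1)\approx15.9\%$ to $\Phi(-\sqrt2)\approx7.9\%$. However, they must be weighted with opposite signs. If $\theta$ were standard normal, no amount of unlabeled data could distinguish them. With a binary state, (5) returns $1.24$ for the first and $0.96$ for the second.

**The cost of having no labels.** The instrument has variance $\cosh(\pi^2\sigma^2/4)$, while the label has variance 1. This is about $5.9$ at $\sigma=1$ and about $10^4$ at $\sigma=2$, so the method needs a reasonably skilled human. If (2) holds only up to a remainder of $L^2$ norm $\iota$, Cauchy-Schwarz bounds the error in (5) by $\iota\sqrt{\cosh(\pi^2\sigma^2/4)-1}$.

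## 5 Conclusion

In the additive model with a bounded state, positively correlated errors do not prevent robust complementarity. A decision maker who knows their own error distribution can, under a condition they can check, recover the AI's quality from unlabeled predictions and act optimally on it.

The results have limits. They rely on a known $P(\theta,\phi_H)$ and on additivity, and we have not tested either on forecasting data. Continuous states can require very large samples. Our lower bound is for the class $\Xi_K^+$, and the exact rate under the full independence in (1) remains open.

## Impact Statement

This work is theoretical. It may help in evaluating AI advice when outcomes are scarce, but its guarantees hold only under the stated model and should not replace outcome audits in consequential settings.

## A Proofs

Write $T=f(\theta)$, $U=\varepsilon_H$, $V=\varepsilon_{AI}$, $X=\phi_H=T+U$ and $Y=\phi_{AI}$. Since $f$ is injective, we regard functions of $\theta$ as functions of $T$. Under (2), $m(U)\in L^2$, because $Y\in L^2$ and $g$ is bounded. Constants may change from line to line.

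### A.1 Proof of Proposition 3.5

We use two classical facts.

**Krein's theorem** (Rosenblum and Rovnyak, 1994, Theorems 6.17 and 6.18, after a rotation). Suppose a nonzero entire function $H$ is a quotient of two bounded analytic functions in each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Then $H$ has finite exponential type, equal to

$$\max_\pm\ \limsup_{x\to\infty}\ x^{-1}\log|H(\pm x)|.$$

**Phragmén-Lindelöf bound** (Boas, 1954, Theorem 6.2.4). If $H$ is entire of exponential type $\tau$ and $|H|\le B$ on $\mathbb R$, then $|H(x+iy)|\le Be^{\tau|y|}$.

**Lemma A.1 (Rigidity).** *Let $T$ be bounded, let $h$ be bounded, measurable and complex-valued, and put $N_h(z)=\mathbb E[h(T)e^{zT}]$. If $N_h/M$ extends to an entire function, then $h(T)$ is almost surely constant.*

*Proof.* Let $H=N_h/M$. We first show that $H$ is constant, and may assume $H\not\equiv0$. Choose $A$ with $|T|\le A$. In the right half-plane, $H$ is the quotient of the bounded analytic functions $e^{-Az}N_h$ and $e^{-Az}M$. In the left half-plane, the same holds with $e^{Az}$.

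For real $x$, the weight $e^{xT}$ is positive, so $|H(x)|\le\|h\|_\infty$. By Krein's theorem, $H$ has exponential type zero. The Phragmén-Lindelöf bound then shows that $H$ is bounded on $\mathbb C$, so $H$ equals a constant $c$.

It follows that $\mathbb E[(h(T)-c)e^{isT}]=0$ for all real $s$. Uniqueness of Fourier transforms gives $h(T)=c$ almost surely. $\square$

**Step 1: instruments from zeros.** Let $\mathcal K$ be the complex span of the functions $x^le^{zx}$, where $z$ is a zero of $M$ and $l\ge0$ is less than its multiplicity. By Assumption 3.2, $k(X)\in L^2$ for every $k\in\mathcal K$. The binomial theorem gives

$$\mathbb E[X^le^{zX}\mid U]=\sum_{q=0}^l\binom lqM^{(q)}(z)\,U^{l-q}e^{zU}=0,$$

$$\mathbb E[X^le^{zX}\mid T]=e^{zT}\sum_{q=0}^l\binom lqT^q\,\mathbb E[U^{l-q}e^{zU}].$$

The last polynomial has leading coefficient $\mathbb E\,e^{zU}\neq0$. Hence the space $\mathcal S=\{\mathbb E[k(X)\mid T]:k\in\mathcal K\}$ is exactly the span of the corresponding variables $T^le^{zT}$. All of these have mean zero.

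**Step 2: completeness.** Suppose a bounded $h(T)$ annihilates $\mathcal S$. Then $N_h$ vanishes at each zero of $M$ to at least the same order, so $N_h/M$ is entire. By Lemma A.1, $h(T)$ is constant.

By the Hahn-Banach theorem, $\mathcal S$ is therefore $L^1$-dense among the mean-zero functions of $T$. Choose $k\in\mathcal K$ that approximates $\psi$ within $\eta$, and take its real part. If $T$ has finite support, the space is finite-dimensional, so the approximation can be made exact. $\square$

### A.2 Proof of Theorem 3.3 and Corollary 3.4

**Part (a).** Take two laws in $\mathcal U^+$, with components $(g_1,m_1)$ and $(g_2,m_2)$. They agree on $\mathbb E[k(X)Y]$. Letting $\eta\to0$ in (3) gives $\mathbb E[\psi(T)(g_1-g_2)(T)]=0$ for every integrable $\psi$ with mean zero. So $g_1-g_2$ is constant. Since $\mathbb Eg_1(T)=\mathbb EY=\mathbb Eg_2(T)$, we get $g_1=g_2=g$.

For real $s$ and $j=1,2$,

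$$\mathbb E[Ye^{isX}]=N_g(is)\,\mathbb E\,e^{isU}+M(is)\,\mathbb E[m_j(U)e^{isU}].$$

The zeros of $M$ are isolated. By continuity, $\mathbb E[m_j(U)e^{isU}]$ does not depend on $j$ for any $s$. Thus $m_1(U)=m_2(U)$ almost surely.

**Part (b).** Every model in $\mathcal U$ satisfies (2) with $m(U)=\mathbb E[V\mid U]$, so all of them have the same $g$. By (1),

$$\mathbb E\,e^{isX+itY}=\mathbb E\,e^{isT+itg(T)}\cdot\mathbb E\,e^{isU+itV}.$$

The first factor on the right is real-analytic on $\mathbb R^2$ and equals 1 at the origin, so it is nonzero on a dense set. By continuity, the second factor is determined everywhere. This determines the law of $(U,V)$, and hence the model.

**The corollary.** Since $X$ is a function of $(T,U)$,

$$\operatorname{Cov}(\theta,Y\mid X)=\operatorname{Cov}\big(\theta,\,g(T)+m(U)\mid X\big),$$

which is common to $\mathcal U^+$ by part (a). Conditionally on $X$, the rule $d_H+b(X)\tilde r$ gains

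$$2b(X)\operatorname{Cov}(\theta,Y\mid X)-b(X)^2\operatorname{Var}(Y\mid X).$$

Maximizing over $b(X)$ pointwise gives the stated rule and gain. Constant coefficients are included in this maximization. $\square$

### A.3 Proof of Proposition 3.6

Let $p$ and $\nu$ be the densities of $T$ and $U$, and let $I=\{x:\mathbb E\,e^{xU}<\infty\}$. After reflecting $T$ and $U$ if necessary, one of two cases holds:

1. $2\operatorname{Re}z$ is interior to $I$ and $\mathbb E\,e^{zU}=0$.
2. $2\operatorname{Re}z>\beta$, where $\beta=\sup I<\infty$.

For a density $w$, define $(Jw)(x)=\int_0^\infty e^{-zs}w(x-s)\,ds$. Put $h=Jp/p$ and $q=J\nu/\nu$.

**Step 1: $h$ is bounded and nonconstant.** The function $Jp$ is continuous. It vanishes to the left of the support of $p$, and to the right it equals $e^{-zx}M(z)=0$. Since $p$ is bounded below, $h$ is bounded and tends to zero at the endpoints. It is not identically zero, because $(Jp)'+zJp=p$.

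**Step 2: $q(U)\in L^2$, and $J\nu=0$ almost everywhere outside $\{\nu>0\}$.** In case 1, fix $u_0$ in the interior of the support of $\nu$. Log-concavity gives $\nu(u-s)\le\nu(u)\,\nu(u_0-s)/\nu(u_0)$ for $u\le u_0$ and $s\geq0$. Since $\operatorname{Re}z\in I$, this yields $|J\nu(u)|\le C\nu(u)$ for $u\le u_0$. Because $\mathbb E\,e^{zU}=0$, we also have

$$J\nu(u)=-\int_0^\infty e^{zs}\nu(u+s)\,ds,$$

which gives the same bound for $u\ge u_0$.

In case 2, the slope of the concave function $\log\nu$ decreases to $-\beta$. Hence $\nu(u-s)\le e^{\beta s}\nu(u)$ for $s\ge0$, and $\int\nu(u-s)^2/\nu(u)\,du\le e^{\beta s}$. Minkowski's inequality gives

$$\|q(U)\|_2\le\int_0^\infty e^{-s\operatorname{Re}z+\beta s/2}\,ds<\infty.$$

**Step 3: two indistinguishable laws.** By Fubini's theorem, $(Jp)*\nu=p*(J\nu)$. This says that $\mathbb E[h(T)-q(U)\mid X]=0$. Taking real or imaginary parts, we may assume that $h$ and $q$ are real and $h$ is nonconstant.

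Let $Y=h(T)-q(U)$, which has the form (1) after centering the error. It is a nonzero function of $(\theta,X)$ with $\mathbb E[Y\mid X]=0$, so it is not conditionally independent of $\theta$ given $X$.

Now draw $Y'$ from the law of $Y$ given $X$, conditionally independently of $\theta$. Then $(X,Y')$ has the same law as $(X,Y)$, and $\mathbb E[Y'\mid T,U]=0$. This law lies in $\mathcal U^+$ with $g=0$, and no rule beats $d_H$ under it. $\square$

### A.4 Proof of Proposition 3.7

**Step 1: reduction to conditional independence.** Put $p_J=\mathbb P(\theta\ge\tau\mid X,Y)$ and $p_H=\mathbb E[p_J\mid X]$. By Theorem 3.3, the best guaranteed gain is

$$G(\tau,c)=\mathbb E(p_J-c)_+-\mathbb E(p_H-c)_+\ge0.$$

Moreover,

$$\int_0^1G(\tau,c)\,dc=\tfrac12\,\mathbb E(p_J-p_H)^2.$$

So all gains vanish exactly when $Y\perp\theta\mid X$.

**Step 2: noisy copies are useless.** Suppose $W=Y-\lambda X$ is independent of $X$. Let $W'$ have the law of $W$ and be independent of $(T,U)$. Then

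$$Y'=(\lambda T+\mathbb EW)+(\lambda U+W'-\mathbb EW)$$

defines a model in $\mathcal U$ with $Y'\perp\theta\mid X$. By Theorem 3.3, it is the true model.

**Step 3: a functional equation.** We claim that if $a(T)+b(U)=F(X)$ almost surely and $b$ is locally integrable, then $a$ and $b$ are almost surely affine with the same slope.

By Fubini's theorem, there is a bounded set $S$ with $\mathbb P(T\in S)=1$ such that, for each $t\in S$, we have $a(t)+b(x-t)=F(x)$ for almost every $x$. Any mollification $b_*$ of $b$ therefore satisfies

$$b_*(x-t')-b_*(x-t)=a(t)-a(t')\qquad(t,t'\in S,\ x\in\mathbb R).$$

The set $S$ is infinite and bounded, so $b_*'$ has arbitrarily small periods. It thus equals a constant $\lambda$, and $a(t)-a(t')=\lambda(t-t')$. In particular, $\lambda$ does not depend on the mollifier, so $b$ is also affine with slope $\lambda$.

**Step 4: useless AIs are noisy copies.** Suppose $Y\perp\theta\mid X$. Then $g(T)+m(U)=\mathbb E[Y\mid X]$. The function $m$ is locally integrable, because $U$ has a continuous positive density. By Step 3, $g(T)=\lambda T+c_0$, and so

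$$W:=Y-\lambda X=c_0+V-\lambda U.$$

For bounded measurable $\chi$, the variable $\mathbb E[\chi(W)\mid T,U]$ is a function of $U$, by (1). It is also a function of $X$, by conditional independence. Step 3 with $a=0$ shows that it is constant. Hence $W$ is independent of $X$. $\square$

### A.5 Proof of Theorem 3.8

**Step 1: the procedure.** Let $d_0=d_H$. Choose rules $d_1,d_2,\dots$, each randomizing over finitely many actions with weights continuous in $(x,y)$, such that $\inf_{j\ge1}L_\xi(d_j)=\inf_dL_\xi(d)$ for every $\xi$.

Such a sequence exists. By dominated convergence, every rule is approximated in loss by rules taking finitely many values in a fixed countable dense set of actions. Their weights are approximated in $L^1$ by continuous maps into a simplex. These maps form a separable space under locally uniform convergence.

Let $F_n$ be the empirical distribution function of the pairs, and let $F_\xi$ be the distribution function of $(X,Y)$ under $\xi$. The Vapnik-Chervonenkis inequality and a union bound give distribution-free radii $\rho_n\to0$ such that, with probability at least $1-\alpha$, we have $\|F_n-F_\xi\|_\infty\le\rho_n$ for all $n$. Define

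$$\mathcal U_n=\{\xi'\in\Xi_K:\|F_n-F_{\xi'}\|_\infty\le\rho_n\}.$$

Let $\hat d_n$ minimize $\sup_{\xi'\in\mathcal U_n}L_{\xi'}(d_j)$ over $0\le j\le n$, and use $d_H$ if $\mathcal U_n$ is empty. We now work on the event above.

**Step 2: safety.** Since $\xi\in\mathcal U_n$,

$$L_\xi(\hat d_n)\le\sup_{\xi'\in\mathcal U_n}L_{\xi'}(d_j)\qquad(0\le j\le n). \tag{6}$$

For $j=0$, the right side equals $L_\xi(d_H)$.

**Step 3: convergence.** Take any $\xi_n\in\mathcal U_n$ and any subsequence. By Helly's selection theorem, the functions $g_n$ converge pointwise to a bounded function along a further subsequence. The errors $V_n$ have bounded fourth moments. We may therefore also assume that the laws of $(U,V_n)$ converge weakly to a law with mean zero and finite variance.

These limits define a model $\xi_*$ of the form (1). For each value of $\theta$, the conditional law of $(X,Y)$ converges weakly to that under $\xi_*$. By dominated convergence, the unconditional laws converge too, and $L_{\xi_n}(d_j)\to L_{\xi_*}(d_j)$ for each $j$.

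Since $\|F_{\xi_n}-F_\xi\|_\infty\le2\rho_n$, the models $\xi_*$ and $\xi$ have the same two marginals. By Theorem 3.3, they are equal. Hence the right side of (6) converges to $L_\xi(d_j)$. Taking the infimum over $j$ finishes the proof. $\square$

### A.6 Proof of Theorem 3.9(a)

Proposition 3.5 gives a function $k$ with $\mathbb E[k(X)\mid U]=0$ and $\mathbb E[k(X)\mid\theta]=\theta$. Define

$$\hat\kappa=\frac1n\sum_{i=1}^n\big(k(X_i)-d_H(X_i)\big)Y_i. \tag{7}$$

This estimator is unbiased by (3). Its variance is at most $K^2\|k(X)-d_H(X)\|_4^2/n$, which is finite because $X$ has all exponential moments.

For the second claim, let $T$ take values $t_1<\dots<t_s$ with probabilities $p_j>0$, at states $\theta_j$. Write $\mathbf g=(g_1,\dots,g_s)$ for the values of $g$. Applying Proposition 3.5 to centered indicators, and estimating $\mathbb EY$ by its sample mean, gives $\hat{\mathbf g}$ with $\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le C/n$.

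By (1), $\mathbb E\Psi=\mathbb E\,\chi_{\mathbf g}(U,V)$, where

$$\chi_{\mathbf g}(u,w)=\sum_jp_j\Psi(\theta_j,t_j+u,g_j+w).$$

Set $S_{\mathbf g}(x,y)=0$ for $x>t_1$. For $x\le t_1$, define recursively

$$p_1S_{\mathbf g}(x,y)=\chi_{\mathbf g}(x-t_1,y-g_1)-\sum_{j>1}p_jS_{\mathbf g}(x+t_j-t_1,\ y+g_j-g_1).$$

Each step increases $x$ by at least $t_2-t_1$, so the recursion has depth at most $C(1+|x|)$. By construction,

$$\sum_jp_jS_{\mathbf g}(t_j+u,g_j+w)=\chi_{\mathbf g}(u,w)\,1\{u\le0\}.$$

Thus $\mathbb E\,S_{\mathbf g}(X,Y)=\mathbb E[\chi_{\mathbf g}(U,V)1\{U\le0\}]$.

Unrolling the recursion writes $S_{\mathbf g}(x,y)$ as a linear combination of values of $\chi_{\mathbf g}$. The coefficients do not depend on $\mathbf g$, and their absolute values sum to at most $Ce^{C|x|}$. Each value is bounded by 1 and is $C(1+|x|)$-Lipschitz in $\mathbf g$. Therefore

$$|S_{\mathbf g}(x,y)|\le Ce^{C|x|},\qquad |S_{\mathbf g}(x,y)-S_{\mathbf g'}(x,y)|\le Ce^{C|x|}\|\mathbf g-\mathbf g'\|.$$

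By Cauchy-Schwarz, $n^{-1}\sum_iS_{\hat{\mathbf g}}(X_i,Y_i)$ estimates $\mathbb E\,S_{\mathbf g}(X,Y)$ with mean absolute error at most $C/\sqrt n$. The contribution of $\{U>0\}$ is handled symmetrically, starting from $t_s$. $\square$

### A.7 Proof of Theorem 3.9(b)

Here $T=\theta$ has density $p$, and $t_-<0<t_+$. Put

$$B(z)=\max\big(|e^{t_-z}|,|e^{t_+z}|\big)\ge1,\qquad R_j=\frac{(2j+1)\pi}{t_+-t_-}.$$

**Step 1: circles that avoid the zeros.** Integration by parts gives

$$zM(z)=p(t_+)e^{t_+z}-p(t_-)e^{t_-z}-\int_{t_-}^{t_+}p'(t)e^{tz}\,dt.$$

The integral is $o(B(z))$ uniformly as $|z|\to\infty$. To see this, approximate $p'$ in $L^1$ by a smooth function and integrate by parts again.

Put $\zeta=(t_+-t_-)z$. If $|\operatorname{Re}\zeta|$ exceeds a large constant, one boundary term dominates. If not, and $|z|=R_j$, then $\operatorname{Im}\zeta=\pm(2j+1)\pi+o(1)$, so $\operatorname{Re}e^\zeta\le0$ for large $j$. In both cases,

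$$|p(t_+)e^\zeta-p(t_-)|\ge c\max(1,|e^\zeta|).$$

Hence $|zM(z)|\ge cB(z)$ on $|z|=R_j$ for large $j$. The function $gp\,1_{[t_-,t_+]}$ has total variation at most $C$, so $|zN_g(z)|\le CB(z)$ for all $z$. On these circles, therefore,

$$|N_g/M|\le C,\qquad |M|\ge c/R_j. \tag{8}$$

**Step 2: the instrument and its bias.** For $R=R_j$, define

$$k_R(x)=x-\frac1{2\pi i}\oint_{|z|=R}\frac{e^{zx-\sigma^2z^2/2}}{z^2M(z)}\,dz.$$

This function is real, by conjugation symmetry. By (2),

$$\frac{\mathbb E[Ye^{zX}]\,e^{-\sigma^2z^2/2}}{M(z)}=\frac{N_g(z)}{M(z)}+Q(z),\qquad Q(z)=e^{-\sigma^2z^2/2}\,\mathbb E[m(U)e^{zU}].$$

The function $Q$ is entire, with $Q'(0)=\mathbb E[Um(U)]$. Also, $\mathbb E[XY]=\mathbb E[\theta Y]+\mathbb E[Um(U)]$. Cauchy's formula therefore cancels the shared error exactly:

$$\mathbb E[k_R(X)Y]-\mathbb E[\theta Y]=-\frac1{2\pi i}\oint_{|z|=R}\frac{N_g(z)}{z^2M(z)}\,dz.$$

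By (8), the right side has modulus at most $C/R$.

**Step 3: variance.** By (8) and the Gaussian tails of $U$, we have $\|k_R(X)\|_4\le e^{CR^2}$ for large $R$. The estimator (7) with $k=k_R$ thus has mean squared error at most

$$\frac C{R^2}+\frac{e^{C_1R^2}}n.$$

Take the largest $R_j$ with $C_1R_j^2\le\frac12\log n$. $\square$

### A.8 Proof of Theorem 3.9(c)

Let $\varphi$ be the $N(0,\sigma^2)$ density, and let $J\ge1$ be an integer.

**Step 1: a response with no low frequencies.** Let $s$ be the 1-periodic sawtooth with $s(t)=t$ on $(-\frac12,\frac12)$. Its Fourier coefficients have modulus $1/(2\pi|l|)$ for $l\neq0$. Let $D_J$ be the de la Vallée Poussin kernel. It has $L^1$ norm at most 3, and its Fourier coefficients lie in $[0,1]$, equal 1 for $|l|\le J$, and vanish for $|l|\ge2J$.

Put $h=s-s*D_J$. Then $|h|\le2$, the variation of $h$ over a period is at most 8, and $\hat h(l)=0$ for $|l|\le J$. By Parseval's identity,

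$$\mathbb E[\theta h(\theta)]\ge\sum_{|l|\ge2J}\frac1{4\pi^2l^2}\ge\frac1{4\pi^2J}. \tag{9}$$

**Step 2: a shared error that imitates it.** Define

$$w_-(u)=\int_0^\infty h(y-\tfrac12)\varphi'(u-y)\,dy,\qquad w_+(u)=-\int_{-\infty}^0h(y-\tfrac12)\varphi'(u-y)\,dy.$$

By periodicity of $h$,

$$\int_{-1/2}^{1/2}w_-(x-t)\,dt=\Big(\int_{-1/2}^\infty-\int_{1/2}^\infty\Big)h(t)\varphi(x-t)\,dt=\int_{-1/2}^{1/2}h(t)\varphi(x-t)\,dt,$$

and $w_+$ gives the same result. Expanding $h$ in its Fourier series shows that

$$\|w_--w_+\|_\infty\le\sum_{|l|>J}e^{-2\pi^2\sigma^2l^2}=:\epsilon_J\le Ce^{-2\pi^2\sigma^2J^2}.$$

Let $w=w_-$ on $(-\infty,0]$ and $w=w_+$ on $(0,\infty)$, and put $q=w/\varphi$. For $u\le0$,

$$|w_-(u)|\le2\int_0^\infty|\varphi'(u-y)|\,dy=2\varphi(u),$$

and the case $u>0$ is symmetric. Thus $|q|\le2$.

The integral $\int_{-1/2}^{1/2}[h(t)\varphi(x-t)-w(x-t)]\,dt$ vanishes for $|x|>\frac12$ and has modulus at most $\epsilon_J$ otherwise. Consequently,

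$$\mathbb E\,\big|\mathbb E[h(\theta)-q(U)\mid X]\big|\le\epsilon_J. \tag{10}$$

**Step 3: two nearly indistinguishable AIs.** Under $\xi_\pm$, let $Y\in\{-1,1\}$ have

$$\mathbb E[Y\mid\theta,U]=\pm\tfrac14\big(h(\theta)-q(U)\big).$$

Both laws lie in $\Xi_K^+$, and $v\le1$ under each. By (9) and (10), both have $|\kappa|\ge1/(16\pi^2J)-\epsilon_J$.

Under their average $\xi_0$, the signal $Y$ is an independent fair sign. By (10), the law of $(X,Y)$ under $\xi_\pm$ is within total variation distance $\epsilon_J$ of its law under $\xi_0$.

**Step 4: the regret.** Write $G_\xi(d)=L_\xi(d_H)-L_\xi(d)$. Clipping predictions to $[-\frac12,\frac12]$ never increases loss, so we may assume $|G_\xi|\le1$. For every rule $d$,

$$G_{\xi_+}(d)+G_{\xi_-}(d)=2G_{\xi_0}(d)\le0.$$

Comparing each sampling distribution with that under $\xi_0$ gives

$$\mathbb E_{\xi_+}G_{\xi_+}(\hat d_n)+\mathbb E_{\xi_-}G_{\xi_-}(\hat d_n)\le4n\epsilon_J.$$

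Take $J=\lceil\sqrt{\log n}/(\pi\sigma)\rceil$, so that $\epsilon_J\le Cn^{-2}$. Under one of the two laws, the procedure's expected gain is at most $C/n$. By (4), the best $d_b$ gains $\kappa^2/v\ge c/\log n$ under that law. $\square$

### A.9 Proof of Proposition 3.10

**Part (a).** Consider two models $Y=\lambda_j\theta+V_j$, $j=1,2$, with the same marginals. Put $A_j(z,t)=\mathbb E\,e^{zU+itV_j}$. For real $t$, this function is entire in $z$ and bounded in modulus by $e^{|z|^2/2}$.

Suppose $\lambda_1\ne\lambda_2$. Let $\Lambda$ be the entire function with $\Lambda(0)=0$ and

$$\Lambda'(z)=e^{-z^2/2}\,\frac{\mathbb E[V_2e^{zU}]-\mathbb E[V_1e^{zU}]}{\lambda_1-\lambda_2}.$$

Equating the two expressions for $\mathbb E[Ye^{isX}]$ gives $\mathbb E[\theta e^{is\theta}]=\Lambda'(is)\,\mathbb E\,e^{is\theta}$. Solving this differential equation yields $\mathbb E\,e^{is\theta}=e^{\Lambda(is)}$.

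Equality of the characteristic functions of $(X,Y)$, continued analytically in $z$, now reads

$$e^{\Lambda(z+i\lambda_1t)-\Lambda(z+i\lambda_2t)}A_1(z,t)=A_2(z,t).$$

For small $t$, we have $A_1(0,t)\neq0$. The exponential factor is then an entire quotient of entire functions of order at most 2, so it has order at most 2. By Hadamard's factorization theorem, its exponent is a polynomial in $z$ of degree at most 2.

Thus $\Lambda'''$ has period $i(\lambda_1-\lambda_2)t$ for every small $t$, and so is constant. Marcinkiewicz's theorem states that a characteristic function equal to the exponential of a polynomial is Gaussian or degenerate (Lukacs, 1970, Section 7.3). This contradicts the hypothesis on $\theta$.

Hence $\lambda_1=\lambda_2=\lambda$. For each $t$, we then have $A_1(is,t)=A_2(is,t)$ for $s$ near $-\lambda t$, and by analyticity for all $s$. The two models coincide.

**Part (b).** Let $p(t)=e^{-|t|}/2$, so that $p-p''=\delta_0$. Fix a smooth nonzero $h$ supported in $[-1,1]$ with $|h|\le1$. Let $\varphi$ be the standard normal density, let $\omega$ be the density proportional to $(1+y^2)^{-3}$, and put $s(u)=\cosh2u$. Define

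$$\rho(u,y)=\frac{\varphi(u)}{s(u)}\,\omega\!\left(\frac y{s(u)}\right),\qquad q=(1-\partial_u^2)\rho,$$

$$\tilde\rho(u,y)=\rho(u,y)+\int_{-1}^1p(t)\big[q(u-t,y-\eta h(t))-q(u-t,y)\big]\,dt.$$

Direct differentiation gives $|\partial_yq|\le C(1+u^2)\rho/s(u)$. For $|t|,|a|\le1$, we also have $\rho(u-t,y-a)\le Ce^{|u|}\rho(u,y)$ and $s(u-t)\ge e^{-2}s(u)$. Since $(1+u^2)e^{|u|}/s(u)$ is bounded, it follows that $|\tilde\rho-\rho|\le C\eta\rho$ for $0<\eta\le1$.

The correction integrates to zero in $y$. For small $\eta$, therefore, $\tilde\rho$ is a probability density with first marginal $\varphi$ and finite second moments.

Convolution with $p$ in the first variable takes $q$ to $\rho$. Hence

$$\int p(t)\,\tilde\rho(x-t,y)\,dt=\int p(t)\,\rho(x-t,y-\eta h(t))\,dt.$$

This says that $(\theta+U,\tilde V)$, with $(U,\tilde V)\sim\tilde\rho$, has the same law as $(\theta+U,\ \eta h(\theta)+V)$, with $(U,V)\sim\rho$.

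Finally, add $\phi_H$ to the AI signal in both models and center the errors. The resulting responses are $g(t)=t+\mathbb E\tilde V$ and $g(t)=t+\eta h(t)$. They are distinct and, for small $\eta$, smooth and strictly increasing. $\square$
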